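\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\Gt}{\tilde{G}}

\title{Estimation risk at typical information projections: A $p-n$ criterion for every bounded exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena's $p-n$ criterion judges the sample size $n$ for a $p$-dimensional exponential family by the asymptotic estimation risk, whose leading term is $p/(2n)$ in the well-specified case. How large $n$ must be for this term to be trusted appears to depend on the model. It is shown here that, over most of the volume of the mean parameter space, one answer serves for all families with bounded statistics. In every such family, the volume-averaged Kullback--Leibler risk of every estimator is at least $p/(2n)-C(p/n)^2\log(en/p)$, where $C$ is an absolute constant. The order of this remainder is optimal. As $p/n\to0$, one estimator attains $p/(2n)$ in Hellinger divergence at most parameters, and if also $p\to\infty$, no estimator does appreciably better on a fixed fraction of them. The maximum likelihood estimator follows its first-order formula at most information projections once $p^2\log n/n\to0$, also under bounded misspecification. This condition is necessary up to the logarithm. All the results rest on a geometric theorem: a typical exponential tilt of an arbitrary compactly supported measure satisfies the moment conditions that asymptotic theory usually assumes.
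\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62F12; Secondary 62B10, 62C10

\section{Introduction}
When an exponential family is fitted to data, the target is its member closest to the true distribution, the information projection. Sheena \cite{Sheena} expanded the expected Kullback--Leibler (K-L) divergence between this target and the maximum likelihood estimator (MLE) in powers of $1/n$. Comparing the result with a threshold gives the ``$p-n$ criterion'' for accepting a sample size. The expansion is taken with the model fixed, and \cite{Sheena} expressly leaves aside whether a given $n$ makes the omitted terms negligible. Since the criterion is meant for large and complicated models, three questions arise.
\begin{enumerate}
\item Is the criterion necessary, or can some model and estimator do much better than $p/(2n)$ at the relevant $n$?
\item Does a small ratio $p/n$ suffice for the value $p/(2n)$ to be attainable?
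\item From which $n$ onward does the MLE itself follow the formula?
\end{enumerate}

The classical efficiency theorems of Le Cam \cite{LeCam} and H\'ajek \cite{Hajek} concern a fixed model and $n\to\infty$. So do the redundancy formulas of \cite{Rissanen}, \cite{ClarkeBarron} and \cite{TakeuchiBarron}. For growing dimension, Portnoy \cite{Portnoy} and Spokoiny \cite{Spokoiny} assume moment and smoothness conditions near the true parameter. Barron and Sheu \cite{BarronSheu} verify such conditions for bounded log-densities and particular bases, requiring $p^2/n\to0$ for splines and trigonometric functions and $p^3/n\to0$ for polynomials. Straszak and Vishnoi \cite{SV} prove stability of the projection under a condition on the facets of the mean space. Devroye, Mehrabian and Reddad \cite{DMR} determine minimax rates, up to constants, for Ising and normal graphical models. The $\rho$-estimators of \cite{BBS} and \cite{BB} require no regularity, but their general risk bounds lose a constant and a logarithm.

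Some restriction is unavoidable. Even a multinomial model has members for which the asymptotics start arbitrarily late. The restriction adopted in this study is only to discard a small fraction of the \emph{volume} of the mean parameter space. It turns out that regularity is then a theorem. The three questions can be answered for all families with bounded statistics at once, with constants that depend on neither the reference measure, the statistics, their bound, nor the dimension.

Several ideas are borrowed. Computing a volume through the gradient of a logarithmic Laplace transform comes from Klartag \cite{Klartag}, and adding two gradient maps from Gromov \cite{Gromov}. The lower bound is a variant of the van Trees inequality (see \cite{GillLevit}). The upper bound uses the test function of \cite{BB}, the conditional information method of \cite{SZ}, and a subsampling step related to \cite{Cohen}.

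\subsection{Framework}
Let $\mu$ be a finite measure and let $\xi=(\xi_1,\ldots,\xi_p)$ be bounded, with $1,\xi_1,\ldots,\xi_p$ linearly independent modulo $\mu$. The model
\[
\mathcal{M}=\bigl\{g(x;\theta)=\exp\bigl(\theta\cdot\xi(x)-\Psi(\theta)\bigr)\,\big|\,\theta\in\mathbb{R}^p\bigr\}
\]
is called a \emph{bounded exponential family}. Nothing else is assumed. All log-linear models on finite sets are included, as are the models of \cite{BarronSheu} and both data examples of \cite{Sheena}.

The map $\theta\mapsto\eta=\nabla\Psi(\theta)$ is a diffeomorphism onto the interior $\Omega$ of the convex support of $\xi$ (see \cite{Brown}). After removal of a null set, $\xi(x)\in\bar\Omega$ for all $x$. The member with mean $\eta$ is denoted by $g_\eta$, its law by $P=P_\eta$, and its natural parameter by $\theta(\eta)$. It is the information projection of every density $g$ with $E_g[\xi]=\eta$. As in \cite{Sheena}, $G$ and $\Gt=\ddot\Psi(\theta(\eta))$ are the covariance matrices of $\xi$ under $g$ and $g_\eta$. Let $\pi$ be the \emph{uniform distribution on $\Omega$}. It is unaffected by an affine change of $\xi$.

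The $\alpha$-divergence is $D_\alpha[g\,|\,h]=\int g\,f_\alpha(h/g)\,d\mu$, where $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(s)=s^{(\alpha-3)/2}$. Thus $D=D_{-1}$ is the K-L divergence and $D_0[g\,|\,h]=2\int(\sqrt g-\sqrt h)^2d\mu$. An estimator $\hat g$ is any $\mu$-density computed from an i.i.d. sample $X_1,\ldots,X_n$. It need not belong to $\mathcal M$. Its estimation risk is
\[
R_\alpha(\eta,\hat g)\triangleq E_\eta\bigl[D_\alpha[g_\eta\,|\,\hat g]\bigr].
\]

The following notation is used:
\begin{gather*}
t\triangleq p/n,\qquad \Lambda\triangleq\log(e/t),\qquad
K(x,x')\triangleq(\xi(x)-\eta)^\top\Gt^{-1}(\xi(x')-\eta),\\
\ell(x)\triangleq K(x,x),\qquad \zeta(x)\triangleq n^{-1}\sum_{i=1}^nK(x,X_i).
\end{gather*}
Here $K$ is the kernel of an orthogonal projection in $L^2(P)$. Hence $E_\eta[K(x,X)^2]=\ell(x)$, and the leverage $\ell$ has mean $p$. The symbol $\Eb$ denotes expectation when $\eta\sim\pi$ and, given $\eta$, the variables $X,X_1,\ldots,X_n$ are i.i.d. from $g_\eta$. Functions of $x$ are then evaluated at $X$. Integrals are also written as $Ph$ or $\nu h$. The letters $c,C$ denote positive absolute constants, except that they may depend on $\alpha$ where $D_\alpha$ is involved.

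Section \ref{sec:risk} states the regularity theorem and its consequences for general estimators and for the MLE. Section \ref{sec:crit} converts them into sample sizes, and Section \ref{sec:cum} treats the cumulative risk. The proofs are collected in the Appendix.

\section{Estimation Risk for Bounded Exponential Family}
\label{sec:risk}
\subsection{Regularity of Typical Information Projection}
The first theorem places almost all the mass of $g_\eta$ in an ellipsoid whose size in the Fisher metric is universally bounded on average.

\begin{theo}\label{th:reg}
For every bounded exponential family and every $L\ge1$, there are positive definite matrices $\Sigma(\eta)$, $\eta\in\Omega$, such that
\[
T(x)\triangleq\bigl\{(\xi(x)-\eta)^\top\Sigma(\eta)^{-1}(\xi(x)-\eta)\bigr\}^{1/2},\qquad
S(\eta)\triangleq\tr\bigl(\Gt^{-1}\Sigma(\eta)\bigr)
\]
satisfy
\begin{align}
P_\eta(T>12+6s)&\le2e^{-Ls}\qquad(\eta\in\Omega,\ s\ge0),\label{tail}\\
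\int S\,d\pi&\le Lp^2.\label{trace}
\end{align}
\end{theo}

\begin{coro}\label{co:lev}
For every bounded exponential family and $n\ge p$,
\begin{equation}\label{lev}
\Eb[\ell^{3/2}]\le Cp^{3/2},\qquad \Eb\bigl[\min(\ell/n,\ \ell^2/n^2)\bigr]\le Ct^2\Lambda.
\end{equation}
\end{coro}
\begin{proof}
Both statements are proved in Section \ref{pf:reg} of the Appendix.
\end{proof}

For the multinomial model with cell probabilities $m_i$, one has $E_\eta[\ell^2]=M-2p-1$, where $M=\sum_im_i^{-1}$ is the quantity in the second-order term of \cite{Sheena}. Corollary \ref{co:lev} thus bounds the analogue of $M$, after truncation and averaging, in every model.

\subsection{Estimation Risk for General Estimator}
The next theorem answers the first question.

\begin{theo}\label{th:low}
For every bounded exponential family, $\alpha\in\mathbb R$, $n\ge p$ and estimator $\hat g$,
\begin{equation}\label{low}
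\int R_\alpha(\eta,\hat g)\,d\pi\ \ge\ \frac{p}{2n}-C\,\frac{p^2}{n^2}\log\frac{en}{p}.
\end{equation}
\end{theo}
\begin{proof}
See Section \ref{pf:low} of the Appendix.
\end{proof}

The same bound follows for the minimax risk, with or without misspecification, since $g_\eta$ is its own projection.

For the second question, let $\bar\psi$ be the posterior mean of $\sqrt{g_\eta}$ under the prior $\pi$, and put $\hat g^\circ\triangleq\bar\psi^2/\int\bar\psi^2d\mu$.

\begin{theo}\label{th:eff}
For every bounded exponential family and $n\ge p$, the following hold.
\begin{enumerate}
\item[(i)] If $|\alpha|<1$, then
\[
\int\Bigl|R_\alpha(\eta,\hat g^\circ)-\frac p{2n}\Bigr|\,d\pi\le C\,\frac pn\Bigl(\frac pn\Bigr)^{0.01}.
\]
\item[(ii)] For every $\alpha\in\mathbb R$ and every estimator $\hat g$,
\[
\int\Bigl(\frac p{2n}-R_\alpha(\eta,\hat g)\Bigr)_+d\pi\le C\,\frac pn\Bigl\{\Bigl(\frac pn\Bigr)^{0.01}+\frac1{\sqrt p}\Bigr\}.
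\]
\end{enumerate}
\end{theo}
\begin{proof}
See Section \ref{pf:eff} of the Appendix.
\end{proof}

Hence, along any sequence of families with $p/n\to0$,
\begin{itemize}
\item the risk of $\hat g^\circ$ is $(1+o(1))\,p/(2n)$ outside a vanishing fraction of $\Omega$, for $|\alpha|<1$;
\item if also $p\to\infty$, the set where an estimator has risk below $(1-\varepsilon)p/(2n)$ is a vanishing fraction of $\Omega$, for each $\varepsilon>0$.
\end{itemize}
The second statement is a version of Le Cam's theorem on superefficiency that is uniform over models. The exponent $0.01$ has not been optimized.

\medskip\noindent
-- \textit{Example 1: Multinomial Distribution Model} --

With $p+1$ cells, $\pi$ is Laplace's prior. For $n\ge p$, the add-one estimator satisfies
\begin{equation}\label{multi}
\int R_{-1}(\eta,\hat g)\,d\pi\le\frac p{2n}-c\,\frac{p^2}{n^2}\log\frac{en}p
\end{equation}
(see Section \ref{pf:ex}). The remainder in \eqref{low} is therefore of optimal order, including the logarithm. Apart from the constant in that remainder, no bounded family is easier on average than the multinomial one.

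\medskip\noindent
-- \textit{Example 2: Normal--Gamma Model} --

Boundedness cannot simply be dropped. Fix $a>0$. Let $W$ be gamma distributed with shape $a$ and rate $\lambda$, and let $Z\,|\,W\sim N_{p-1}(Wb,WI)$. With unknown $(\lambda,b)$, this is a $p$-dimensional exponential family with statistic $(W,Z)$ and an open natural parameter space. For any $n$ and $p\ge2$, if $a$ is small enough, there is an estimator whose $D_0$-risk is at most $3/n$ at every parameter (see Section \ref{pf:ex}). The dimension has disappeared from the bound.

\subsection{Estimation Risk for MLE}
The true density $g$ may now lie outside $\mathcal M$. On a finite sample space the MLE fails to exist with positive probability, so the third question is answered in probability. For $g$ with $\eta=E_g[\xi]\in\Omega$, let $\bar\xi$ be the sample mean of $\xi$ and put
\[
Q_n\triangleq\tfrac12(\bar\xi-\eta)^\top\Gt^{-1}(\bar\xi-\eta),\qquad
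B\triangleq\min\bigl\{\|g/g_\eta\|_\infty,\ 1+\tr(\Gt^{-1}G)\bigr\}.
\]
Note that $E_g[Q_n]=(2n)^{-1}\tr(\Gt^{-1}G)$, which is exactly the first-order term of \cite{Sheena}.

\begin{theo}\label{th:mle}
For every bounded exponential family and every $n$, there is a function $q\ge0$ on $\Omega$ with
\[
\int q\,d\pi\le\frac{p^2\log(en)}n
\]
and the following property. Let $g$ be any density with $E_g[\xi]=\eta\in\Omega$, and let $0<\varepsilon<1$. With probability at least $1-CBq(\eta)/\varepsilon^2$ under $g$, the MLE $\hat\theta$ exists and
\[
\bigl|D[g_\eta\,|\,g(\cdot\,;\hat\theta)]-Q_n\bigr|\le\varepsilon Q_n,\qquad
(1-\varepsilon)\Gt\preceq\ddot\Psi(\hat\theta)\preceq(1+\varepsilon)\Gt.
\]
\end{theo}
\begin{proof}
See Section \ref{pf:mle} of the Appendix.
\end{proof}

The second conclusion justifies the replacement of $\Gt$ by $\ddot\Psi(\hat\theta)$ when the criterion is computed.

\medskip\noindent
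-- \textit{Example 1 (continued)} --

Under $\pi$, all vectors of cell counts are equally likely. The MLE exists only if no cell is empty. For $n>p$ this has probability
\[
\binom{n-1}{p}\Big/\binom{n+p}{p}=\prod_{j=1}^p\frac{n-j}{n+j}\le e^{-p^2/(2n)}.
\]
Thus the condition $p^2\log n/n\to0$ in Theorem \ref{th:mle} is necessary up to the logarithm, even when $B=1$.

\section{Criterion for Model Dimension and Sample Size}
\label{sec:crit}
Let $n_\alpha(\mathcal M,\delta)$ be the least $n$ for which some estimator has $\int R_\alpha\,d\pi\le\delta$.

\begin{coro}\label{co:n}
For every bounded exponential family, $\alpha\in\mathbb R$ and $0<\delta\le c$,
\[
n_\alpha(\mathcal M,\delta)\ge\frac p{2\delta}-Cp\log\frac1\delta.
\]
If $|\alpha|<1$, then also $n_\alpha(\mathcal M,\delta)\le(1+C\delta^{0.01})\,p/(2\delta)$.
\end{coro}
\begin{proof}
The least average risk is nonincreasing in $n$. Take $C'$ large and then $\delta$ small. At $n=\lceil p/(2\delta)-C'p\log(1/\delta)\rceil$, the right-hand side of \eqref{low} exceeds $\delta$. At $n=\lceil(1+C'\delta^{0.01})p/(2\delta)\rceil$, Theorem \ref{th:eff}(i) bounds the average risk of $\hat g^\circ$ by $\delta$.
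\end{proof}

In \cite{Sheena}, a Bayes error rate of $1/2-a$ is translated into the K-L threshold $\delta=8a^2$, and the rule $n\ge p/(16a^2)$ is obtained for quadratic and multinomial models. The results above give this rule the following status in every bounded family.
\begin{description}
\item[Necessity] No estimator meets the threshold on average with fewer than $p/(16a^2)-Cp\log(1/a)$ observations, for small $a$.
\item[Sufficiency] For $D_0$, the estimator $\hat g^\circ$ meets it on average with $(1+o(1))\,p/(16a^2)$ observations as $a\to0$.
\item[Use with the MLE] For bounded $B$, the first-order formula is valid in probability at most projections if $n\gg p^2\log n$.
\end{description}

The limits of these statements should be noted. They concern most of $\Omega$, and a particular data set may have its projection in the exceptional part. No efficient algorithm for $\hat g^\circ$ is claimed. For the K-L divergence itself, the lower bounds hold for all $n\ge p$, whereas attainment is proved only in the sense of Theorem \ref{th:mle}.

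\section{Cumulative Risk and Model Comparison}
\label{sec:cum}
Information criteria of the description-length type charge $(p/2)\log n$ for a model of dimension $p$. The usual justification involves a model-dependent constant and an asymptotic remainder \cite{Rissanen,ClarkeBarron}. Theorem \ref{th:low} gives a lower bound with neither.

\begin{coro}
For every bounded exponential family, $n\ge p$ and joint density $h$ of $n$ observations,
\[
\int D[g_\eta^{\otimes n}\,|\,h]\,d\pi\ge\frac p2\log\frac np-Cp.
\]
\end{coro}
\begin{proof}
By the chain rule, the left-hand side is the sum over $0\le k<n$ of the average risks of the estimators $h(\cdot\,|\,X_1,\ldots,X_k)$. Discard the terms with $k<p$, apply \eqref{low} to the others, and use $\sum_{k\ge p}p^2k^{-2}\log(ek/p)\le Cp$.
\end{proof}

\section{Appendix}
\subsection{Proof of Theorem \ref{th:reg} and Corollary \ref{co:lev}}
\label{pf:reg}
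Put $m=p/L$. For $\eta\in\Omega$, let $Y$ have density proportional to $e^{-H(y)}$ on $\Omega$, where
\[
H(y)=mD[g_y\,|\,g_\eta]=m\bigl\{\Psi^*(y)-\theta(\eta)\cdot y+\Psi(\theta(\eta))\bigr\}
\]
and $\Psi^*$ is the Legendre transform of $\Psi$. Define $\Sigma(\eta)=p^2\,\mathrm{Cov}(Y)$.

\medskip\noindent\textit{Proof of \eqref{trace}.}
The function
\[
F(\theta)=m^{-1}\log\int_\Omega e^{m(\theta\cdot y-\Psi^*(y))}dy
\]
is smooth and convex, with $\nabla F=E[Y]\in\Omega$ and $\ddot F=m\,\mathrm{Cov}(Y)$. For $s>0$, the map $\nabla(\Psi+sF)$ is injective, and by the convexity of $\Omega$ its image lies in $(1+s)\Omega$. Therefore
\[
(1+s)^p|\Omega|\ge\int\det(\ddot\Psi+s\ddot F)\,d\theta
\ge\int\bigl\{1+s\,\tr(\ddot\Psi^{-1}\ddot F)\bigr\}\det\ddot\Psi\,d\theta.
\]
Since $d\pi=\det\ddot\Psi\,d\theta/|\Omega|$, letting $s\to0$ gives $\int\tr(\Gt^{-1}\ddot F)\,d\pi\le p$. This is \eqref{trace}.

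\medskip\noindent\textit{Proof of \eqref{tail}.}
Let $z\in\bar\Omega$, and let $h$ be Lipschitz with $0\le h\le1$. In polar coordinates $y=z+r\omega$, each ray meets $\Omega$ in an interval $0<r<r(\omega)$, possibly empty. On it,
\[
\frac d{dr}\bigl(r^phe^{-H}\bigr)=r^{p-1}e^{-H}\bigl\{ph-(z-y)\cdot\nabla h+h\,(z-y)\cdot\nabla H\bigr\}.
\]
The integral of the left-hand side over $(0,r)$ is nonnegative. Bound the last term by its positive part, let $r\uparrow r(\omega)$, and integrate over $\omega$. This gives
\begin{equation}\label{flow}
E[(z-Y)\cdot\nabla h(Y)]\le p+\kappa(z),\qquad\kappa(z)\triangleq E\bigl[((z-Y)\cdot\nabla H(Y))_+\bigr].
\end{equation}

Fix $v\ne0$, and let $\sigma^2$ be the variance of $v\cdot Y$. Put $U=v\cdot(Y-EY)/\sigma$ and $b=v\cdot(z-EY)/\sigma$. Take for $h$ the function $(U+2)/4$ clipped to $[0,1]$. The left-hand side of \eqref{flow} equals $\frac14E[(b-U)1_{|U|<2}]$. Now $\Pr(|U|<2)\ge3/4$ and $|E[U1_{|U|<2}]|=|E[U1_{|U|\ge2}]|\le1/2$. So for $b\ge0$ it is at least $3b/16-1/8$. Consequently,
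\begin{equation}\label{width}
v\cdot(z-EY)\le6\,(p+\kappa(z))\,\sigma.
\end{equation}

As $\nabla H(y)=m(\theta(y)-\theta(\eta))$, convexity gives $\kappa(\eta)=0$. Moreover,
\[
(\xi(x)-y)\cdot\nabla H(y)=m\Bigl\{\log\frac{g_y(x)}{g_\eta(x)}-D[g_y\,|\,g_\eta]\Bigr\}.
\]
By Jensen's inequality, $\kappa(\xi(x))\le m\log(1+\rho(x))$, where $\rho(x)=E[g_Y(x)]/g_\eta(x)$. Adding \eqref{width} for $(z,v)=(\xi(x),v)$ and for $(\eta,-v)$ yields
\[
v\cdot(\xi(x)-\eta)\le\bigl\{12+6L^{-1}\log(1+\rho(x))\bigr\}(v^\top\Sigma v)^{1/2}.
\]
Since $v$ is arbitrary, the expression in braces bounds $T(x)$. As $E_\eta[\rho]=1$, Markov's inequality gives \eqref{tail}.

\medskip\noindent\textit{Proof of \eqref{lev}.}
With $w=\Gt^{-1}(\xi-\eta)$, the Cauchy--Schwarz inequality gives $\ell^2\le T^2\,w^\top\Sigma w$. Since $E_\eta[w^\top\Sigma w]=S$ and $w^\top\Sigma w\le S\ell$,
\begin{equation}\label{lT}
E_\eta[\ell^2/T^2]\le S,\qquad\ell\le ST^2,
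\end{equation}
where $0/0=0$. For $L=1$, H\"older's inequality gives
\[
\Eb[\ell^{3/2}]\le(\Eb[\ell^2/T^2])^{3/4}(\Eb[T^6])^{1/4}\le Cp^{3/2}.
\]
For $L=\Lambda$, \eqref{lT} gives $\Eb[\ell^2;T\le30]\le900p^2\Lambda$. The event $T>30$ has probability at most $t^3$, so $\Eb[\ell;T>30]\le Cpt$ by the first bound and H\"older's inequality. The second bound in \eqref{lev} follows. \qed

\subsection{Proof of Theorem \ref{th:low}}
\label{pf:low}
Write $\psi=\sqrt{g_\eta(x)}$ and $\partial=(\xi(x)-\eta)\cdot\nabla_\eta$. The operator $\partial$ moves the mean toward the point at which the density is being estimated. Note that
\begin{equation}\label{score}
\partial\log g_\eta(x')=K(x,x'),\qquad\partial\psi=\ell\psi/2.
\end{equation}

\begin{lemm}\label{le:ibp}
There is a function $\beta(\eta,x)\in[0,1]$ with $\Eb[\beta^2]+\Eb[\beta\ell]/n\le Ct^2\Lambda$ such that $y\triangleq(1-\beta)(\zeta-t)+\beta$ satisfies
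\begin{equation}\label{ibp}
\Eb[y\,\Phi/\psi]=-n^{-1}\Eb[(1-\beta)\,\partial\Phi/\psi]
\end{equation}
for every $\Phi(\eta,x,X_1,\ldots,X_n)$ that is $C^1$ in $\eta$, with $\Phi/\psi$ square integrable and $\partial\Phi/\psi$ integrable. Furthermore,
\begin{equation}\label{ymom}
\Eb[y^2]\le t+Ct^2\Lambda,\qquad\Eb[(y-\zeta)^2]\le Ct^2\Lambda.
\end{equation}
\end{lemm}
\begin{proof}
For fixed $x$, use the coordinates $\eta=\xi(x)+e^{-u}\omega$, with $|\omega|=1$ and $u>u_0(x,\omega)$. Then $\partial=d/du$, and the joint law of $(\eta,X)$ is $|\Omega|^{-1}\psi^2e^{-pu}\,du\,d\omega\,d\mu(x)$.

On almost every ray $\psi^2e^{-pu}$ is integrable. Because $\psi$ is nondecreasing, $\psi^2e^{-pu}\to0$ as $u\to\infty$. Hence
\[
\int\ell\psi^2e^{-pu}du=p\int\psi^2e^{-pu}du-\psi(u_0+)^2e^{-pu_0}.
\]
Integrating over $(x,\omega)$ and using $\Eb[\ell]=p$ shows that $\psi(u_0+)=0$ on almost every ray.

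Define
\[
a(u)=\int_{u_0}^une^{-n(u-s)}\psi(s)\,ds,\qquad\beta=1-a/\psi.
\]
Then $0\le a\le\psi$ and $a'=n(\psi-a)$. The function $(\psi-a)^2e^{-pu}$ vanishes at both ends of the ray, and its derivative is $\{\beta\ell-(2n+p)\beta^2\}\psi^2e^{-pu}$. Thus $\Eb[\beta\ell]=(2n+p)\Eb[\beta^2]$. Since $\beta\ell\le n\beta^2+\min(\ell,\ell^2/n)$, the bounds on $\beta$ follow from \eqref{lev}. They imply \eqref{ymom}, because $\zeta$ has mean $0$ and variance $\ell/n$ given $(\eta,X)$.

Finally, fix the sample as well, and put $\Xi=a\,\Phi\,e^{-pu}\prod_ig_\eta(X_i)$. By \eqref{score},
\[
\Xi'=(n\psi y\,\Phi+a\,\partial\Phi)\,e^{-pu}\prod_ig_\eta(X_i).
\]
By Fubini's theorem, $\Xi'$ and $\psi\,\Xi/a$ are integrable on almost every ray. So $\Xi$ has limits at both ends. Both limits are zero, since $a/\psi\le\min\{1,n(u-u_0)\}$. Integrating $\int\Xi'du=0$ over the remaining variables gives \eqref{ibp}.
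\end{proof}

Let $\varrho(s)=e^{is}-1-is+s^2/2$. Its real part lies between two positive multiples of $\min(s^2,s^4)$.

\begin{lemm}\label{le:chf}
For $Z=\zeta$ and for $Z=y$, $\ \Eb\bigl|E[\varrho(Z)\,|\,\eta,X]\bigr|\le Ct^2\Lambda$. In particular,
\begin{equation}\label{flat}
\Eb[\min(\zeta^2,\zeta^4)]\le Ct^2\Lambda.
\end{equation}
\end{lemm}
\begin{proof}
Condition on $(\eta,X)$. In both cases $Z=s\zeta+b$, where $s\in[0,1]$ and $b$ are now constants and $\Eb[b^2]\le Ct^2\Lambda$. Put $\sigma^2=\ell/n$, $K=K(X,X_1)$ and $w=1-E[e^{isK/n}]$. Then $|1-w|\le1$, $n|w|\le\sigma^2/2$, and
\[
E[\varrho(s\zeta)]=\{(1-w)^n-1+nw\}+nE[\varrho(sK/n)].
\]
The first term has modulus at most $\min(\sigma^2,\sigma^4)$. The second has modulus at most $n^{-1}E[K^2\min(1,|K|/n)]$. Since $|K|\le\max\{\ell(X),\ell(X_1)\}$, the average of the latter is at most $2\Eb[\min(\sigma^2,\sigma^4)]$.

Furthermore, $|\varrho''|\le2$ and $|E[\varrho'(s\zeta)]|=|E[e^{is\zeta}]-1|\le\min(2,\sigma^2/2)$. Hence the shift by $b$ changes the conditional mean by at most $Cb^2+C\min(\sigma^2,\sigma^4)$. Now apply \eqref{lev}.
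\end{proof}

Put $\varphi(r)=f_\alpha((1+r)^2)$ for $r\ge-1$. This function is smooth near $0$, with $\varphi(r)=2r^2+O(r^3)$, and $\varphi(r)\ge cr^2$ everywhere. Its conjugate $\varphi^*(v)=\sup_r\{rv-\varphi(r)\}$ therefore equals $v^2/8+c_0v^3+O(v^4)$ near $0$ and is $O(v^2)$ globally. Consequently, for real constants $c_1,c_2$ depending only on $\alpha$,
\begin{equation}\label{fenchel}
\varphi(r)\ge2rs-s^2/2-c_1\,\mathrm{Im}\,\varrho(s)-c_2\,\mathrm{Re}\,\varrho(s)\qquad(r\ge-1,\ s\in\mathbb R).
\end{equation}

Let $r=\sqrt{\hat g}/\psi-1$, so that the average risk is $\Eb[\varphi(r)]$. Equation \eqref{ibp} with $\Phi=\sqrt{\hat g}-\psi$ gives
\begin{equation}\label{ry}
2\Eb[ry]=n^{-1}\Eb[(1-\beta)\ell]\ge t-Ct^2\Lambda.
\end{equation}
Take $s=y$ in \eqref{fenchel}. Then \eqref{ry}, \eqref{ymom} and Lemma \ref{le:chf} give $\Eb[\varphi(r)]\ge t/2-Ct^2\Lambda$. \qed

\subsection{Proof of Theorem \ref{th:eff}}
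\label{pf:eff}
Let $V$ be the span of $1,\xi_1,\ldots,\xi_p$, let $d=p+1$, and let $P_n$ be the empirical measure. Two standard facts on VC-subgraph classes are used.
\begin{enumerate}
\item[(a)] If $A$ is an affine space of functions of dimension $k$ and $\nu$ is a probability measure, then $\{\tanh f:f\in A\}$ has an $\varepsilon$-net in $L^1(\nu)$ of log-cardinality at most $Ck\log(e/\varepsilon)$, for $0<\varepsilon\le1$ \cite[Section 2.6]{VW}.
\item[(b)] For an i.i.d. sample from any $P$, there is $\Delta\ge0$ with $E[\Delta^2]\le C(t\Lambda)^2$ such that
\[
|(P_n-P)\chi|+|(P_n-P)\chi^2|\le\tfrac14P\chi^2+\Delta\qquad\text{for all }\chi=\tanh f,\ f\in V.
\]
This is the usual ratio bound, which follows from (a), Talagrand's inequality and peeling (see \cite{GK}).
\end{enumerate}

The first lemma says that a small $\tanh f$ is nearly linear, apart from a component that carries little information. Mutual information is denoted by $I$.

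\begin{lemm}\label{le:comp}
Let $\nu$ be a probability measure, let $z=(z_1,\ldots,z_d)$ be a basis of $V$ that is orthonormal in $L^2(\nu)$, and let $0<t\le1$. Let $f$ be a random element of $V$, and put
\[
b=d^{-3/2}\nu|z|^3+t^{-1}E[\nu\tanh^2f].
\]
Using independent randomization, one can write $\tanh f=h+u+\epsilon$ with $u\in V$ and
\[
I(f;h)\le Cbd\,t^{1/4}\Lambda,\qquad E[\nu h^2]\le Cbt,\qquad E[\nu(|\epsilon|+\epsilon^2)]\le Cbt^{25/24}.
\]
\end{lemm}
\begin{proof}
Note that $b\ge1$, and that $1-e^{-s^2}$ and $s^2e^{-s^2}$ are at most $C\tanh^2s$. Put $M=dt^{-1/2}$, $N=dt^{-3/4}$ and $w=e^{-f^2}1\{|z|^2\le M\}$. Given $f$, draw a Poisson process $J$ with intensity $Nw\,d\nu$. Comparison with the intensity $N1\{|z|^2\le M\}d\nu$ gives
\[
I(f;J)\le NE[\nu(1-e^{-f^2})]\le Cbdt^{1/4}.
\]

Regard $\Gamma=N^{-1}\sum_{x\in J}z(x)z(x)^\top$ as an operator on $V$. Its mean given $f$ is $\bar\Gamma=\nu(wzz^\top)\preceq\mathrm{Id}$, and
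\begin{align*}
E\|\Gamma-\bar\Gamma\|_F^2&\le Md/N=dt^{1/4},\\
E\|\mathrm{Id}-\bar\Gamma\|_F^2&\le E[\tr(\mathrm{Id}-\bar\Gamma)]\le CMbt+M^{-1/2}\nu|z|^3\le Cbdt^{1/4}.
\end{align*}
Let $V_J$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at most $1/2$. Then $E[\dim V_J]\le4E\|\Gamma-\mathrm{Id}\|_F^2\le Cbdt^{1/4}$. The component $f_1$ of $f$ orthogonal to $V_J$ satisfies $\nu f_1^2\le2N^{-1}\sum_{x\in J}f(x)^2$. Hence $E[\nu f_1^2]\le Cbt$.

Let $\gamma$ be an independent centered Gaussian element of $V$ with covariance $\sigma^2\mathrm{Id}$, where $\sigma^2=t^{3/4}/d$. Put $Y=(J,f_1+\gamma)$. Then
\[
I(f;f_1+\gamma\,|\,J)\le E[\nu f_1^2]/(2\sigma^2)\le Cbdt^{1/4}.
\]
Define $u=f_1-E[f_1\,|\,Y]=E[\gamma\,|\,Y]-\gamma$. The two expressions give, respectively,
\[
E[\nu u^2]\le Cbt,\qquad E[\nu|u|^3]\le C\sigma^3\nu|z|^3\le Cbt^{9/8}.
\]

The function $f-u$ lies in the affine space $E[f_1\,|\,Y]+V_J$, which is determined by $Y$. Take the net in (a) for this space with $\varepsilon=t^2$, and let $h$ be its element nearest to $\tanh(f-u)$. Specifying $h$ given $Y$ adds at most $C\Lambda E[\dim V_J]$ to the information. This proves the first bound. The second follows from $\nu h^2\le2\nu\tanh^2f+2\nu u^2+2t^2$.

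Since $\tanh'=1-\tanh^2$, for $0<\kappa\le1$,
\[
|\tanh f-\tanh(f-u)-u|\le2|u|\tanh^2f+|u|^3\le2\kappa\tanh^2f+3\kappa^{-2}|u|^3.
\]
The choice $\kappa=t^{1/24}$ bounds $E[\nu|\epsilon|]$. Finally, $|\epsilon|\le2+|u|$ implies $\epsilon^2\le3|\epsilon|+9|u|^3$.
\end{proof}

In the rest of this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and $\Eb$ includes any auxiliary randomness.

\begin{lemm}\label{le:lin}
$\Eb\|\bar\psi-\psi-\zeta\psi/2\|^2\le Ct^{1.02}$. The same bound holds with $\sqrt{\hat g^\circ}$ in place of $\bar\psi$.
\end{lemm}
\begin{proof}
\textit{Step 1: an identity for the Bayes risk.}
Draw $\tilde\eta$ from the posterior, with root density $\tilde\psi$ and law $\tilde P$. Given the sample, $\eta$ and $\tilde\eta$ are i.i.d. Put $\tau=\Eb\|\bar\psi-\psi\|^2$, $H=\|\tilde\psi-\psi\|$, and
\[
f=\tfrac14\log(g_{\tilde\eta}/g_\eta)\in V,\qquad\chi=\tanh f=\frac{\tilde\psi-\psi}{\tilde\psi+\psi}.
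\]
Then $(\tilde P-P)\chi=H^2$ and $(P+\tilde P)\chi^2\le H^2$. Exchanging $\eta$ and $\tilde\eta$ changes the sign of $\chi$. Hence $\Eb[P_n\chi]=0$ and
\begin{equation}\label{exch}
\tau=\tfrac12\Eb[H^2]=\Eb[(P_n-P)\chi].
\end{equation}
Fact (b), applied to $P$ and to $\tilde P$, gives $H^2\le H^2/4+\Delta+\tilde\Delta$. Therefore
\begin{equation}\label{crude}
\Eb[H^4]\le C(t\Lambda)^2,\qquad\Eb[(P+P_n)\chi^2]\le Ct\Lambda.
\end{equation}

\textit{Step 2: replacement of $P_n-P$ by $\zeta P$.}
Take a second sample $X_i'$ from $g_\eta$, independent of everything else given $\eta$, with corresponding $P_n'$ and $\zeta'$. The linear functional
\[
\mathcal R(h)=(P_n-P_n')h-P\bigl((\zeta-\zeta')h\bigr)
\]
vanishes on $V$. By \eqref{exch}, $\Eb[\mathcal R(\chi)]=\tau-\Eb[P(\zeta\chi)]$.

Generate the two samples from i.i.d. pairs $(Z_i^+,Z_i^-)$ and independent fair signs $s_i$ that decide which member is $X_i$. Let $\mathcal G$ be generated by $\eta$ and the pairs. The measure $\nu=(P+P_n+P_n')/3$ is $\mathcal G$-measurable, and
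\[
\zeta-\zeta'=n^{-1}\sum_is_iv_i,\qquad v_i=K(\cdot,Z_i^+)-K(\cdot,Z_i^-).
\]
On the $p$-dimensional space of centered elements of $V\subset L^2(P)$, the operator $A=n^{-1}\sum_iv_i\otimes v_i$ has mean $2\,\mathrm{Id}$. Split its summands according to whether $Pv_i^2$ exceeds $M=\sqrt{np}$. Use \eqref{lev} for the large ones and the Frobenius norm for the others. For the trace norm, this gives
\[
\Eb\|A-2\,\mathrm{Id}\|_{\tr}\le Cp\bigl(\sqrt{p/M}+\sqrt{M/n}\bigr)\le Cpt^{1/4}.
\]
Let $\zeta^\sharp$ be the component of $\zeta-\zeta'$ in the eigenspaces of $A$ with eigenvalue above $4$. Then
\[
\Eb[P(\zeta^\sharp)^2]\le2n^{-1}\Eb\|A-2\,\mathrm{Id}\|_{\tr}\le Ct^{5/4}.
\]
Given $\mathcal G$ and a fixed $h$, the quantity $\mathcal R_0(h)=\mathcal R(h)+P(\zeta^\sharp h)$ is linear in the signs, and its squared coefficients sum to at most $24\,\nu h^2/n$.

Apply Lemma \ref{le:comp} conditionally on $\mathcal G$. Since $\nu\ge P/3$, one has $|z|^2\le3(1+\ell)$. So $\Eb[b]\le C\Lambda$ by \eqref{lev} and \eqref{crude}. The information that $h$ carries about the signs is at most $I(f;h\,|\,\mathcal G)$. The Donsker--Varadhan inequality and Hoeffding's lemma therefore give, for every $\lambda>0$,
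\[
\Eb[\mathcal R_0(h)]\le C\lambda^{-1}pt^{1/4}\Lambda^2+C\lambda t\Lambda/n.
\]
Hence $\Eb[\mathcal R_0(h)]\le Ct^{9/8}\Lambda^{3/2}$. By the Cauchy--Schwarz inequality,
\[
\Eb|P(\zeta^\sharp h)|\le Ct^{9/8}\Lambda^{1/2},\qquad
\Eb|\mathcal R(\epsilon)|\le Ct^{25/24}\Lambda+Ct^{49/48}\Lambda^{1/2}.
\]
As $\mathcal R(\chi)=\mathcal R_0(h)-P(\zeta^\sharp h)+\mathcal R(\epsilon)$ and $49/48>1.02$,
\begin{equation}\label{step2}
\tau\le\Eb[P(\zeta\chi)]+Ct^{1.02}.
\end{equation}

\textit{Step 3: completion of the square.}
From $\psi^2\chi=\psi(\tilde\psi-\psi)(1-\chi)/2$,
\[
2P(\zeta\chi)=\langle\zeta\psi,\tilde\psi-\psi\rangle-\langle\zeta\chi\psi,\tilde\psi-\psi\rangle.
\]
Moreover, $\zeta^2\chi^2\le t^{1/2}\chi^2+t^{-1/2}\min(\zeta^2,\zeta^4)$. By \eqref{flat} and \eqref{crude}, the last inner product has mean $O(t^{5/4}\Lambda)$. Thus \eqref{step2} yields $\Eb\langle\zeta\psi,\bar\psi-\psi\rangle\ge2\tau-Ct^{1.02}$. Since $\Eb\|\zeta\psi\|^2=t$,
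\[
\Eb\|\bar\psi-\psi-\zeta\psi/2\|^2\le t/4-\tau+Ct^{1.02}.
\]
Equation \eqref{ry} also holds for $r=\bar\psi/\psi-1$. So $\tau=\Eb[r^2]\ge\Eb[ry]-\Eb[y^2]/4\ge t/4-Ct^2\Lambda$, and the first claim follows. The second follows from \eqref{crude} and
\[
\|\sqrt{\hat g^\circ}-\bar\psi\|=1-\|\bar\psi\|\le1-\|\bar\psi\|^2=\tfrac12E[H^2\,|\,X_1,\ldots,X_n].\qedhere
\]
\end{proof}

\noindent\textit{Proof of (i).}
Let $r=\sqrt{\hat g^\circ}/\psi-1$. For every $\eta$, $E_\eta[\zeta^2]=t$. Lemma \ref{le:lin} and the Cauchy--Schwarz inequality give $\int|2E_\eta[r^2]-t/2|\,d\pi\le Ct^{1.01}$. For $|\alpha|<1$,
\[
|\varphi(r)-2r^2|\le Cr^2\min(1,|r|)\le C\zeta^2\min(1,|\zeta|)+C(r-\zeta/2)^2.
\]
By \eqref{flat} and Lemma \ref{le:lin}, the mean of the right-hand side is at most $Ct^{3/2}\Lambda^{1/2}+Ct^{1.02}$.

\medskip\noindent\textit{Proof of (ii).}
Write $\sqrt{\hat g}-\bar\psi=\lambda v$, where $\lambda\ge0$ and the unit vector $v$ depend only on the sample. Put $F=\langle v,\psi-\bar\psi\rangle$ and $Z=\langle v,\zeta\psi\rangle$. By \eqref{score}, $2\partial F$, as a function of $x$, is an orthogonal projection of $v/\psi$ in $L^2(P)$. Its norm is thus at most one. Equation \eqref{ibp} with $\Phi=v(x)F$ gives
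\[
\bigl|\Eb[F\,\langle v,y\psi\rangle]\bigr|\le1/(2n).
\]
By Lemma \ref{le:lin} and \eqref{ymom}, both $F+Z/2$ and $\langle v,y\psi\rangle-Z$ have mean square at most $Ct^{1.02}$. Hence
\begin{equation}\label{Z}
\Eb[Z^2]\le C(n^{-1}+t^{1.02}).
\end{equation}

Now take $r=\sqrt{\hat g}/\psi-1$ and $s=\zeta$ in \eqref{fenchel}. For every $\eta$,
\[
\frac t2-R_\alpha(\eta,\hat g)\le\bigl|t-2E_\eta\langle\bar\psi-\psi,\zeta\psi\rangle\bigr|+C\bigl|E_\eta[\varrho(\zeta)]\bigr|+2E_\eta[\lambda|Z|].
\]
By Lemmas \ref{le:lin} and \ref{le:chf}, the first two terms have $\pi$-integral at most $Ct^{1.01}$. Let $\Omega_0=\{\eta:R_\alpha(\eta,\hat g)<t/2\}$. As $\varphi(r)\ge cr^2$ and $\Eb\|\bar\psi-\psi\|^2\le Ct$, one has $\Eb[\lambda^2;\eta\in\Omega_0]\le Ct$. By \eqref{Z}, the integral of the last term over $\Omega_0$ is at most $Ct(p^{-1/2}+t^{0.01})$. \qed

\subsection{Proof of Theorem \ref{th:mle}}
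\label{pf:mle}
Apply Theorem \ref{th:reg} with $L=\log(en)$, and put $q=S/n$. It may be assumed that $Bq\le1$, so that $S\le n$. It suffices to prove the conclusions with $C\varepsilon$ in place of $\varepsilon$, for $\varepsilon$ below a small absolute constant.

Take $P_\eta$ as the reference measure and change $\xi$ affinely so that $\eta=0$ and $\Gt=\mathrm{Id}$. Then $D[g_\eta\,|\,g(\cdot\,;\theta)]=\Psi(\theta)$, $Q_n=|\bar\xi|^2/2$ and $\zeta=\bar\xi\cdot\xi$. The norm $\|\theta\|_*=(\theta^\top\Sigma\theta)^{1/2}$ satisfies
\[
|\theta\cdot\xi|\le T\|\theta\|_*,\qquad\|\theta\|_*\le\sqrt S\,|\theta|.
\]
Let $A=\{T\le72\}$. From \eqref{tail}, \eqref{lT} and the Cauchy--Schwarz inequality,
\begin{equation}\label{offA}
P\bigl(T^4e^{T/20}1_{A^c}\bigr)\le Cn^{-5},\qquad|\xi|^2=\ell\le ST^2,\qquad P\ell^2\le CS.
\end{equation}

\textit{The Hessian.}
If $\|\theta\|_*\le2\varepsilon$, then $|e^{\theta\cdot\xi}-1|\le2\varepsilon Te^{2\varepsilon T}$. Splitting over $A$ and $A^c$ gives $P(|v\cdot\xi|^j|e^{\theta\cdot\xi}-1|)\le C\varepsilon$ for unit vectors $v$ and $j=0,1,2$. Therefore
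\begin{equation}\label{hess}
\|\ddot\Psi(\theta)-\mathrm{Id}\|_{\mathrm{op}}\le C\varepsilon\qquad\text{whenever }\|\theta\|_*\le2\varepsilon.
\end{equation}

\textit{The likelihood equation.}
Put $b=|\nabla\Psi(\bar\xi)-\bar\xi|$, and consider the two conditions
\begin{equation}\label{two}
\|\bar\xi\|_*\le\varepsilon,\qquad3b\sqrt S\le\varepsilon.
\end{equation}
Under the first, $|\zeta|\le\varepsilon T$ and $|\bar\xi|^2=P\zeta^2\le C\varepsilon^2$. Also
\[
\nabla\Psi(\bar\xi)-\bar\xi=\frac{P\{(\xi-\bar\xi)(e^\zeta-1-\zeta)\}}{Pe^\zeta},\qquad Pe^\zeta\ge1.
\]
On $A^c$, use $\zeta^4\le\varepsilon^2|\bar\xi|^2nT^4$. Bessel's inequality and \eqref{offA} then give
\begin{equation}\label{b}
b^2\le CP(e^\zeta-1-\zeta)^2\le C\bigl\{P(\zeta^41_A)+\varepsilon^2|\bar\xi|^2n^{-4}\bigr\}\le C\varepsilon^2|\bar\xi|^2.
\end{equation}

Under both conditions, \eqref{hess} holds on the Euclidean ball of radius $3b$ about $\bar\xi$. The convex function $\Psi(\theta)-\theta\cdot\bar\xi$ has a gradient of length $b$ at the center and a Hessian of at least $\frac34\mathrm{Id}$ on the ball. It therefore attains its minimum there. Thus $\hat\theta$ exists, with $\|\hat\theta\|_*\le2\varepsilon$ and $|\hat\theta-\bar\xi|\le C\varepsilon|\bar\xi|$. Taylor's formula and \eqref{hess} give $|\Psi(\hat\theta)-Q_n|\le C\varepsilon Q_n$, and \eqref{hess} gives the assertion on $\ddot\Psi(\hat\theta)$.

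\textit{The probability of \eqref{two}.}
By \eqref{b}, both conditions hold if $\sqrt S\,|\bar\xi|\le\varepsilon$. This fails with probability at most $q\,\tr(\Gt^{-1}G)/\varepsilon^2$, which settles the case $B=1+\tr(\Gt^{-1}G)$.

In the other case, $g\le Bg_\eta$. Then $E_g\|\bar\xi\|_*^2\le Bq$, and
\[
E_g[\zeta(x)^4]\le3B^2\ell(x)^2/n^2+BE_\eta[K(x,X)^4]/n^3.
\]
For $x\in A$, one has $K(x,x')^2\le CS\ell(x')$. Hence the integral of $1_A(x)K(x,x')^4$ with respect to $P\otimes P$ is at most $CS\,P\ell^2\le CS^2$. Consequently,
\[
S\,E_g[P(\zeta^41_A)]\le C(B^2q^2+Bq^3)\le CBq.
\]
By \eqref{b} and Markov's inequality, \eqref{two} fails with probability at most $CBq/\varepsilon^2$. \qed

\subsection{Derivation of Examples 1 and 2}
\label{pf:ex}
For Example 1, let $N_0,\ldots,N_p$ be the counts and put $k=n+p+1$. The posterior is Dirichlet with parameters $N_i+1$. The average risk of the add-one estimator therefore equals
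\[
\frac1k\,\Eb\Bigl[\sum_{i=0}^pw(N_i+1)-w(k)\Bigr],\qquad w(j)=j\Bigl\{\frac{\Gamma'(j+1)}{\Gamma(j+1)}-\log j\Bigr\}.
\]
Stirling's series gives $1/2-1/(12j)\le w(j)\le1/2-3/(40j)$ for $j\ge1$. So the risk is at most
\[
\frac p{2n}-\frac{3(p+1)}{40k}\,\Eb\Bigl[\frac1{N_0+1}\Bigr].
\]
The event $N_0=j$ has probability $\binom{n-j+p-1}{p-1}/\binom{n+p}p$, which is at least $cp/n$ for $0\le j\le n/(2p)$. Summation over these $j$ gives \eqref{multi}.

For Example 2, the natural parameter is $(-\lambda-|b|^2/2,\,b)$ and $\Psi=-a\log\lambda$. For two members $g$ and $\hat g$,
\[
D_0[g\,|\,\hat g]\le-4\log\int\sqrt{g\hat g}\,d\mu=4a\log\frac{(\lambda+\hat\lambda)/2+|b-\hat b|^2/8}{(\lambda\hat\lambda)^{1/2}}.
\]
Take $\hat\lambda=1/\sum_iW_i$ and $\hat b=\hat\lambda\sum_iZ_i$. The ratio becomes $\{(U+1)/2+|N|^2/8\}/\sqrt U$, where $U$ is gamma distributed with shape $na$ and rate $1$, and $N\sim N_{p-1}(0,I)$. At every parameter, the risk is thus at most
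\[
4a\log\{(na+1)/2+p/8\}-2a\,\Gamma'(na)/\Gamma(na),
\]
which tends to $2/n$ as $a\to0$.

\begin{thebibliography}{99}
\bibitem{BB} Y. Baraud and L. Birg\'e. Rho-estimators revisited: general theory and applications. \textit{Ann. Statist.} 46, 2018.
\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart. A new method for estimation and model selection: $\rho$-estimation. \textit{Invent. Math.} 207, 2017.
\bibitem{BarronSheu} A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. \textit{Ann. Statist.} 19, 1991.
\bibitem{Brown} L. D. Brown. \textit{Fundamentals of Statistical Exponential Families}. IMS, 1986.
\bibitem{ClarkeBarron} B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. \textit{IEEE Trans. Inform. Theory} 36, 1990.
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \textit{Proc. ITCS}, 2015.
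\bibitem{DMR} L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. \textit{Electron. J. Statist.} 14, 2020.
\bibitem{GillLevit} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} 1, 1995.
\bibitem{GK} E. Gin\'e and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \textit{Ann. Probab.} 34, 2006.
\bibitem{Gromov} M. Gromov. Convex sets and K\"ahler manifolds. In \textit{Advances in Differential Geometry and Topology}. World Scientific, 1990.
\bibitem{Hajek} J. H\'ajek. Local asymptotic minimax and admissibility in estimation. \textit{Proc. Sixth Berkeley Symp.} 1, 1972.
\bibitem{Klartag} B. Klartag. On convex perturbations with a bounded isotropic constant. \textit{Geom. Funct. Anal.} 16, 2006.
\bibitem{LeCam} L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \textit{Univ. California Publ. Statist.} 1, 1953.
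\bibitem{Portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \textit{Ann. Statist.} 16, 1988.
\bibitem{Rissanen} J. Rissanen. Universal coding, information, prediction, and estimation. \textit{IEEE Trans. Inform. Theory} 30, 1984.
\bibitem{Sheena} Y. Sheena. MLE convergence speed to information projection of exponential family: Criterion for model dimension and sample size -- complete proof version. arXiv preprint, May 2021.
\bibitem{Spokoiny} V. Spokoiny. Parametric estimation. Finite sample theory. \textit{Ann. Statist.} 40, 2012.
\bibitem{SZ} T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. \textit{Proc. COLT}, 2020.
\bibitem{SV} D. Straszak and N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. \textit{Proc. COLT}, 2019. arXiv:1711.02036.
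\bibitem{TakeuchiBarron} J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \textit{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}
\end{document}
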